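\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MLPA}{\textsc{Max-LPA}}
\def\er{Erd\H{o}s--R\'enyi }

\title{\MLPA{} Can Recover Clusters at Average Degree Below $n^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\MLPA{} is the label propagation algorithm that starts from random labels and breaks ties toward the larger label. Kothapalli, Pemmaraju and Sardeshmukh proved that it recovers the clusters of a clustered \er graph of average degree about $n^{3/4}$, and asked how much sparser the clusters can be. Even for a single cluster, passing degree $n^{1/2}$ has been posed as an open problem. We prove exact recovery at degree $n^{1/4}/\mathrm{polylog}(n)$. Take a fixed number of clusters of $n$ nodes each, with edge probability $d/n$ inside clusters and at most $n^{-\epsilon}d/n$ between them. For every large enough constant $\tau$, we give an explicit set containing a constant fraction of the degrees $d$ between $n^{1/4}/\log^\tau n$ and twice that value, for which \MLPA{} finds the clusters in eleven rounds with probability $1-o(1)$. We make no claim for the other degrees. The winning label is not the largest one. It is one of a few labels that capture the followers of a neighbor in the third round.
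\end{abstract}

\section{Introduction}

Label propagation is among the cheapest ways to look for communities in a network. Every node starts with a label of its own and repeatedly replaces it by the most frequent label around it. Nodes that end with the same label form a community~\cite{RAK}.

Kothapalli, Pemmaraju and Sardeshmukh~\cite{KPS} began the rigorous study of this method with a version they called \MLPA. They showed that it recovers planted clusters in two rounds when the clusters are dense. For a bounded number of clusters of size $n$, their theorem needs average degree about $n^{3/4}$. They conjectured that degree $c\log n$ is enough. Knierim et al.~\cite{KLPSS} refuted this by showing that the algorithm stops with many communities even at degree $n^{\epsilon}$.

This leaves the question of how sparse a cluster can be if \MLPA{} is to find it. Experiments point to degrees near $n^{1/5}$~\cite{KLPSS,KLMP}. The published proofs that we know of all need degree well above $n^{1/2}$, where a cluster has diameter two and the winner is settled by the first round. In this paper we go below degree $n^{1/4}$. There a cluster has diameter five, and almost every node is stuck after two rounds. The algorithm succeeds because of the few nodes that are not.

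\subsection{Preliminaries}

We write $N(v)$ for the neighbors of $v$, $N_t[v]$ for the nodes within distance $t$ of $v$, and $N[v]=N_1[v]$. The same notation applies to sets. The number of adjacent pairs in $A\times S$ is $e(A,S)$. Logarithms are natural.

In \MLPA{} each node draws an independent uniform label from $[0,1]$. In every round, all nodes $v$ simultaneously adopt the most frequent label on $N[v]$, breaking ties toward the larger label.

Fix $k\ge1$ and $\epsilon>0$. The \emph{clustered \er graph} $G$ has $k$ clusters of $n$ nodes each. Pairs are joined independently, with probability $p=d/n$ inside a cluster and $p'\le n^{-\epsilon}p$ between clusters. For $k=1$ this is $G(n,p)$. Throughout,
\begin{equation}\label{eq:range}
d_0\le d\le 2d_0,\qquad d_0=n^{1/4}/\log^{\tau}n,\qquad L=n/d^4=\Theta(\log^{4\tau}n),
\end{equation}
where $\tau$ is a constant that is at least a large absolute constant $\tau_0$.

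\begin{definition}\label{def:adm}
Let $\lambda_0=\frac{51}{1146880}\,L^{-4}\log d$. The degree $d$ is \emph{admissible} if there is an integer $m\ge1$ with
\[
(\log\log n)^2\le \frac{m!}{d\,\lambda_0^m}\le \log^{1/10}n .
\]
\end{definition}

We may assume $\epsilon\le 1/20$. The notation $\Ot(\cdot)$ hides a power of $\log n$ whose exponent does not depend on $k$, $\epsilon$ or $\tau$. We take $\tau_0$ so large that $L^{1/8}$ exceeds each of these finitely many powers. We write $f\ll g$ if $f=O(n^{-c}g)$ for a constant $c>0$. An event holds \emph{a.a.s.} if it fails with probability $o(1)$, \emph{w.h.p.} if it fails with probability $\ll1$, and \emph{w.o.p.} (with overwhelming probability) if it fails with probability $O(n^{-20})$.

Besides Chernoff bounds we use two inequalities.
\begin{itemize}
\item \emph{Efron--Stein}~\cite{ES,Steele}. If $Z$ is a function of independent variables and $Z^{(x)}$ is obtained by resampling the $x$-th one, then $\mathrm{Var}\,Z\le\frac12\sum_x\Ex(Z-Z^{(x)})^2$.
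\item \emph{Kim--Vu}~\cite{KV}. Let $Y$ be a multilinear polynomial of degree at most four, with nonnegative coefficients, in $n^{O(1)}$ independent indicators. If every partial derivative of positive order has expectation at most $E'$, then $|Y-\Ex Y|=\Ot(\sqrt{E'\,\Ex Y}+E')$ with probability $1-n^{-\omega(1)}$.
\end{itemize}

\subsection{Results}

Our results hold in the model above, with $d$ in the range~\eqref{eq:range}.
\begin{itemize}
\item If $d$ is admissible, then a.a.s.\ \MLPA{} reaches a fixed state within eleven rounds, and its communities are exactly the clusters (Theorem~\ref{thm:main}). For $k=1$ this gives consensus on $G(n,p)$ at average degree $o(n^{1/4})$.
\item The admissible degrees make up a fraction $(1+o(1))/(160\tau)$ of $[d_0,2d_0]$. Every degree in this interval is within a factor $1+o(1)$ of an admissible one (Proposition~\ref{prop:density}).
\end{itemize}

Here is the mechanism. Call a node \emph{lonely} if it sees no label twice, so that it takes the best label in sight. After two rounds almost every node shares its label with a neighbor, and the good labels have about $d^2$ holders each. They keep spreading through lonely nodes. These form a fraction $\Theta(\log d/d)$ of the graph in round three and a fraction $\Theta(L^{-3})$ in round four. A node is lonely in round four because it has just followed two neighbors who both left at the same moment.

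After round four the best labels have nearly equal sizes, with one kind of exception. About one in $d$ of them starts next to another good label. It travels one step behind that label and takes over its holders in round three, gaining a factor $1+\Theta(1/\log n)$. Round five selects about $d$ labels by tie-breaking. Admissibility says that the selection is wide enough to contain some of these lucky labels, and narrow enough for one of them to stand out. Round six raises the ratios between sizes to a power of order $\log n/\log\log n$, which decides the contest.

\subsection{Related Work}

Poljak and S\r{u}ra~\cite{PS} showed that dynamics of this type end in a cycle of period one or two. Kiwi, Lichev, Mitsche and Pra{\l}at~\cite{KLMP} study the variant that breaks ties randomly after the first round. They prove consensus on $G(n,p)$ in five rounds for $n^{5/8+\epsilon}\le np=o(n)$, and note that their result covers \MLPA{} when $np/n^{2/3}\to\infty$. They pose the $n^{1/2}$ barrier as an open problem. Our result passes it for \MLPA{} at admissible degrees. It says nothing about their variant.

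Clementi et al.~\cite{CDGNS} analyze label propagation on dynamic planted graphs. For majority dynamics with two opinions, Goel and Sah~\cite{GS} prove unanimity at every polynomial degree, by revealing degrees into a bounded number of history classes. We have polynomially many labels and use node deletion and edge switching instead. The switching method is due to McKay and Wormald; see~\cite{MW}. Our last five rounds are a standard contraction argument, like the one in~\cite{CKLT}.

\section{Analysis of \MLPA{} in the First Three Rounds}

Only the order of the labels matters. We give the node with the $r$-th largest label the \emph{name} $r/k$, and use names as labels. From now on, \emph{smaller labels win ties}. A.a.s.\ every interval of length $x$ in $(0,n]$ contains $x+O((\sqrt x+1)\log n)$ names from each cluster. We fix such a naming, so that only the edges are random. Let $[x]$ be the set of nodes with name at most $x$, and put
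\[
K_1=\frac{100n\log n}{d},\qquad K_2=\frac{K_1}{d},\qquad K_3=d^{5/4},\qquad J=d\log^5n,
\]
\[
X=[K_1],\qquad T=[K_2],\qquad U=N[T],\qquad H=X\cup U .
\]

Let $\ell_t(v)$ be the label of $v$ at time $t$, that is, after round $t$. Let $S_t(j)$ be the set of nodes with label $j$ at time $t$, and $s_t(j)=|S_t(j)|$. A set is \emph{rainbow} at time $t$ if its labels are distinct. A node $v$ is \emph{lonely} in round $t$ if $N[v]$ is rainbow at time $t-1$, and $W_t$ is the set of such nodes. A node $a\in N[z]$ \emph{supports} $z$ in round $t$ if $\ell_{t-1}(a)=\ell_t(z)$.

The letter $C$ always denotes a cluster, and $p_C(S)=p|S\cap C|+p'|S\setminus C|$. A \emph{short cycle} has length three or four. Everything we prove about $G$ holds with the same proof for $G'=G-x$, where $x$ is a fixed node. Primed quantities refer to the execution on $G'$. We often condition on $G'$ and use that $N(x)$ is independent of it.

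\subsection{Typical graphs}

\begin{lemma}\label{lem:graph}
W.o.p.\ the following hold for all nodes $v$, all clusters $C$, all node sets $S$ and all $A\subseteq C$.
\begin{enumerate}
\item[(a)] The node $v$ has $d+O(d^{2/3})$ neighbors in its cluster and $O(dn^{-\epsilon})$ elsewhere.
\item[(b)] It lies on $\Ot(1)$ short cycles, and is joined to any other node by $\Ot(1)$ paths of length at most four.
\item[(c)] It has a neighbor in $X$ and is within distance two of $T$. It has $\Ot(1)$ neighbors in $X\cup N[T\setminus\{v\}]$.
\item[(d)] For each $r\ge1$, at most $(1+1/\log n)\,n\,p_C(S)^r/r!+\Ot(|S|)$ nodes of $C$ have $r$ or more neighbors in $S$. In particular, if $|S|=\Ot(d^2)$, then $\Ot(d^2)$ nodes have two neighbors in $S$.
\item[(e)] If $S\subseteq C$ and $p|S|\ge\log^2n$, then all but $O(\frac nd\log\frac{en}{|S|})$ nodes of $C\setminus S$ have at least $p|S|/2$ neighbors in $S$.
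\item[(f)] We have $e(A,S)=|A|p_C(S)+O(n\sqrt d)$, and also $e(A,S)=O(|A|p_C(S)+(|A|+|S|)\log n)$. If $|S|\le d^{5/2}$, then $e(S,S)=O(|S|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c) follow from Chernoff bounds. For (c), first reveal $N[T\setminus\{v\}]$ in $G-v$; it has $\Theta(dK_2)$ nodes in each cluster, and at least $dK_2/2$. Part (b) follows from the Kim--Vu inequality, since $d^4\le n$ makes all the relevant expectations $O(1)$.

The other parts are union bounds over the sets. In (d), the nodes outside $S$ qualify independently, each with probability at most $p_C(S)^r/r!$. A sum of independent indicators with mean at most $\mu$ exceeds $(1+\eta)\mu+t$ with probability at most $e^{-\eta t/3}$, for $\eta\le1$. In (e), a given set of $b$ nodes fails with probability at most $e^{-bp|S|/8}$. Part (f) is the usual bound on edge distribution; its last statement uses $p|S|\le d^{-1/2}$. \qed
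\end{proof}

By (c), all labels at time one lie in $X$, and every node of $W_2$ adopts a label in $T$ from a supporter in $U$.

Let $Q$ be the set of nodes that lie on a short cycle with some other node that is in $X$. Let $T_0$ be the set of nodes of $T$ that have a smaller neighbor. Put
\[
F=(H\cap Q)\cup(U\cap X)\cup N(T_0),\qquad \Lambda=H\cup Q\cup N(F).
\]
Then $T\subseteq F\subseteq H\subseteq\Lambda$, and deleting a node can only shrink these sets.

\begin{lemma}\label{lem:sparse}
W.o.p.\ $|F|=\Ot(n/d^2)$ and $|\Lambda|=\Ot(n/d)$. Every node has $\Ot(1)$ neighbors in $Q$, and every $w\notin T$ has $\Ot(1)$ neighbors in $N(F\setminus\{w\})$.
\end{lemma}
\begin{proof}
Chernoff bounds for $e(T,X)$ and $e(T,T)$ bound $U\cap X$ and $N(T_0)$. Call two nodes \emph{linked} if they share a short cycle. Each node is linked to $\Ot(1)$ others, so $|Q|=\Ot(n/d)$. The law of $G$ is invariant under permutations within clusters, so we may fix the graph and hand out the names in increasing order. Each name in $(K_2,K_1]$ goes with conditional probability $\Ot(1/d)$ to a node linked to $U$ or to an earlier name. Hence there are $\Ot(n/d^2)$ such nodes. Every node of $H\cap Q$ is equal or linked to one of them or to a node of $T$. This bounds $F$ and $\Lambda$.

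Now let $G'=G-w$. By a Chernoff bound $w$ has $\Ot(1)$ neighbors in $\Lambda'$. A node of $Q\setminus Q'$ lies on a short cycle through $w$. If $w\notin T$, so does every node of $F\setminus F'$ other than $w$. Lemma~\ref{lem:graph}(b) finishes the proof. \qed
\end{proof}

We assume from now on that $G$ and all graphs $G-x$ satisfy these two lemmas. The other graphs contribute negligibly to every expectation below. For all nodes $j$ and sets $S$,
\begin{gather}
|N_2[j]\cap H|=\Ot(d),\qquad |N_3[j]\cap F|=\Ot(d),\label{eq:balls}\\
|\Lambda\cap N[S]|\le\Ot(|S|)+2d\,|S\cap F|.\label{eq:lam}
\end{gather}
Only the second bound in~\eqref{eq:balls} needs an argument. Consider paths $j,u,v,f$ with $f\in F$. If $u$ or $v$ is in $T$, there are $\Ot(1)$ choices of $u$, and the first bound applies to $N_2[u]$. Otherwise each $u$ allows $\Ot(1)$ choices of $v$ by Lemma~\ref{lem:sparse}, and each $v$ allows $\Ot(1)$ choices of $f$.

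\subsection{Local behavior}

If $v\notin Q$, then a label repeated on $N[v]$ at time one either equals $v$, or is carried by exactly $v$ and the node $\ell_1(v)$. We use this fact constantly.

Let $R$ consist of $N[Q]$ and all nodes $z$ with two walks of length at most three to the same node of $T$, where the walks have different first edges and do not return to $z$. Such walks contain a cycle through $z$ and a possibly empty path from it to $T$, with at most six edges in all. Counting these subgraphs and short cycles gives $\Pr[z\in R]=\Ot(d^4/n)=\Ot(1/L)$. Call $z\in N(a)$ an \emph{echo} of $a$ if $\ell_2(a)$ occurs on $N[z]\setminus\{a\}$ at time two.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] If $a\notin X$, then $\Ot(1)$ nodes $z\in N(a)$ see $\ell_1(a)$ on a second node at time one. If $a\notin H$, then $a$ supports $\Ot(1)$ nodes in round two, all in $X\cup Q\cup\{a\}$.
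\item[(b)] Each $v\notin\Lambda$ has exactly one supporter $a\ne v$ in round two, called its \emph{parent}. We have $a\in H\setminus F$, $a\notin W_2$ and $\ell_1(a)=\ell_2(a)=\ell_2(v)$. Hence $W_3\subseteq\Lambda$.
\item[(c)] Every node $a$ has $\Ot(1)$ echoes $z\notin H$ with $\ell_2(z)\ne\ell_2(a)$. If $a\notin U$, it has at most $s_1(a)+\Ot(1)$ echoes in all.
\item[(d)] At time two, a parent sees every label other than its current one $\Ot(1)$ times.
\item[(e)] If $z\notin R\cup U$, then no label other than $z$ is repeated on $N(z)$ at time two. The label $z$ occurs there only if $\ell_1(z)=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The edge $az$ starts a path of length at most three from $a$ to $\ell_1(a)$. A node outside $U$ supports no lonely node.

(b) If $v\notin W_2$, its parent is $i=\ell_1(v)$. Then $i\notin Q$, so $i$ keeps its label. If $v\in W_2$, it adopts some $i\in T$ from a neighbor $a\in U\setminus F$. Then $a\notin X\cup Q$ and $i\notin T_0$, so $a$ keeps $i$.

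(c) Let $i=\ell_2(a)$. Suppose $z\notin H$ has another neighbor $a'$ with label $i$. In round two $a'$ has a supporter $b\ne z$, since a sole supporter lies in $U$. If $b=a$ or $i=a$, then $az$ lies on a short cycle. Otherwise $z,a',b,i$ avoids $a$, so $az$ starts a path of length at most four from $a$ to $i$. Now let $a\notin U$. It has $\Ot(1)$ neighbors in $H$. An echo $z$ with label $i$ has a supporter $b\ne a$ in round two. If $i\ne a$ we again get a path, and if $i=a$, then $z\in S_1(a)$ or $azb$ is a triangle.

(d) A neighbor with another label $i$ has a supporter other than the parent in round two. So it is the first step of a path of length at most three from the parent to $i$.

(e) A repeated label in $T$ gives two walks as in the definition of $R$. No neighbor of $z$ is in $Q$. So a neighbor with a label $i\notin T$ is $i$ itself, or is adjacent to $i$ with $\ell_1(i)=i$. Two such neighbors with $i\ne z$ would put $z$ in $Q$. \qed
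\end{proof}

Call $v$ \emph{plain} if $v\notin\Lambda\cup R$. At time two, the only repetition on $N[v]$ is then between $v$ and its parent, so $v$ keeps its label in round three.

Let $D_t(x)$ consist of $x$ and the nodes whose labels at time $t$ differ in $G$ and $G-x$. Clearly $S_t(x)\subseteq D_t(x)\subseteq N_t[x]$. Put $g(x)=1$ for $x\notin\Lambda$, $g(x)=d$ for $x\in\Lambda\setminus T$, and $g(x)=d^2$ for $x\in T$.

\begin{lemma}\label{lem:delete}
For $t\le3$ we have $|D_t(x)|=\Ot(g(x))$. Also $|D_2(x)\cap(U\cup F)|=\Ot(g(x)/d)$. In particular, $s_3(j)=\Ot(d^2)$ and $s_4(j)=\Ot(d^3)$ for all $j$.
\end{lemma}
\begin{proof}
Every $z\in D_t\setminus\{x\}$ has a supporter in $D_{t-1}$ in one of the two executions. Otherwise the winner of each execution at $z$ has at least as many votes in the other, and the two winners agree.

If $x\notin X$, then $D_1=\{x\}$. The bounds on $D_2$ follow from Lemma~\ref{lem:local}(a) if $x\notin\Lambda$, and from $D_2\subseteq N[x]$ otherwise. If $x\in T$, they follow from~\eqref{eq:balls}. If $x\in X\setminus T$, then $D_1\subseteq N[x]\setminus T$. Its $\Ot(1)$ nodes in $H$ have $\Ot(d)$ neighbors, of which $\Ot(1)$ are in $H$. Each other node of $D_1$ supports $\Ot(1)$ nodes, and any of these in $U$ lies in $F$. By Lemma~\ref{lem:sparse}, only $\Ot(1)$ nodes of $D_1$ are adjacent to $F\setminus\{x\}$. This proves the bounds on $D_2$.

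In round three, a node $a\in D_2\setminus(U\cup F)$ supports only itself, its echoes and its $\Ot(1)$ neighbors in $\Lambda$. If $a\ne x$, then $s_1(a)=\Ot(1)$ in both executions. Indeed, the two values differ by $\Ot(1)$, and $a$ sees each other label $\Ot(1)$ times at time one, so a larger value would make $a$ adopt the label $a$ in both. Lemma~\ref{lem:local}(c) now bounds $D_3$. \qed
\end{proof}

A \emph{local count} is the number of nodes $v\in C$ with some property determined by the labels of $v$ and its neighbors up to time three. A \emph{channel} is a walk $(u,w,v,y)$ inside $C$ with $w\in W_2$ and $y\in W_4$, where either $v\in W_3$ (a \emph{long} channel) or the middle step is omitted and $v=w$ (a \emph{short} channel). A small label placed on $u$ at time one tends to reach $y$ at time four. A channel is \emph{spoiled} if $\ell_2(w)\le J$, or $\ell_4(y)\le J$, or it is short and $N(w)$ is not rainbow at time two. Let $Z$ be the number of channels in $C$.

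\begin{lemma}\label{lem:conc}
Deleting any node changes a local count by $\Ot(d^3)$, and changes the numbers of channels and of spoiled channels by $\Ot(d^5)$. A local count has variance $\Ot(nd^3)$, and $\mathrm{Var}\,Z=\Ot(nd^7)$.
\end{lemma}
\begin{proof}
Deleting $x$ changes a local count by $\Ot(d\,g(x))$. A node in a given position lies in $O(d^3)$ channels. A node outside $F$ in position $w$ or $y$ lies in $\Ot(d^2)$ channels. A channel that changes status contains $x$, or has $w\in N[D_1]$, $v\in N[D_2]$ or $y\in N[D_3]$. By Lemma~\ref{lem:delete} and~\eqref{eq:lam}, $|\Lambda\cap N[D_2]|=\Ot(g(x))$. Also $|(D_1\cup D_3)\cap T|=\Ot(g(x)/d)$, since all supporters of a node of $T$ lie in $U$. So $|F\cap N[D_1\cup D_3]|=\Ot(g(x))$. Hence $\Ot(d^3g(x))$ channels change status.

Apply the Efron--Stein inequality, where the $x$-th variable is the set of edges from $x$ to smaller nodes. Resampling it does not change $G-x$. We have $\sum_{x\notin T}g(x)^2=\Ot(nd)$. For $x\in T$, resampling changes the graph with probability $\Ot(1/d)$, and $|T|d^4/d=\Ot(nd)$. The variance bounds follow. \qed
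\end{proof}

Thus a local count is within $nd^{-1/4}$ of its mean except with probability $\Ot(d^{-1/2})$, and w.h.p.\ $Z=\Ex Z+O(d^{23/4})$. The same then holds in every $G-x$.

We follow a label $j$ with the next rule, which is immediate from the definitions.
\begin{quote}
$(\ast)$ Suppose $z\notin D_t(j)$ has exactly one neighbor $a$ in $D_t(j)$. Then $\ell_{t+1}(z)=j$ if and only if $\ell_t(a)=j$ and, in $G-j$ at time $t$, the set $N[z]\setminus\{a\}$ is rainbow with all labels larger than $j$.
\end{quote}
Among the nodes at distance two from $j$, only $\Ot(1)$ have two neighbors in $N(j)$. Only $\Ot(d)$ have two neighbors in $N_2[j]$, since these lie on a cycle of length at most five through $j$ or on a triangle through a neighbor of $j$. Put $\xi_i=id^2/n$.

\begin{lemma}\label{lem:ranks}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For $0\le i\le K_2$, the number of $w\in W_2\cap C$ with $\ell_2(w)>i$ is $\frac n2e^{-\xi_i}$, with error $\ll n$. For $i\in T\cap C$, both $s_2(i)$ and $|S_2(i)\cap C\cap W_2|$ equal $\frac{d^2}2e^{-\xi_i}$, with error $\ll d^2$.
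\item[(b)] Every $v\in W_3$ has $\ell_3(v)\le K_3$. Every $y\in W_4\setminus\Lambda$ has $\ell_4(y)\le K_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $w\notin X$, reveal $N(w)$ and let $h=\min N(w)$. The events $w\in Q$, $w\in U$ and $h\in U$ have probability $\Ot(1/d)$. Apart from these, $w\in W_2$ exactly when $h$ has a neighbor in $(K_2,h)$. Up to errors $\ll1$, this has probability $\int_0^\infty e^{-t}(1-e^{-t})\,dt=\frac12$. Independently given $N(w)$, there is no edge between $N(w)$ and $[i]$ with probability $e^{-\xi_i}$. Apply Lemma~\ref{lem:conc} at $d^{1/4}$ equally spaced values of $i$, and use monotonicity.

Next let $G'=G-i$ and $A=\{w\in W_2':\ell_2'(w)>i\}$. Rule $(\ast)$ and Lemma~\ref{lem:local}(a) give $s_2(i)=\sum_{u\in N(i)}|N(u)\cap A|+\Ot(d)$, and all but $\Ot(d)$ of these nodes are in $W_2$. Given $G'$, this is a sum of independent terms of size $O(d)$, so a Chernoff bound applies. By Lemma~\ref{lem:graph}(a), only $O(d^2n^{-\epsilon})$ of the nodes lie outside $C$.

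(b) Fix $v\in C$. By (a), in $G-v$ there are $\Omega(K_3d^2)$ nodes of $W_2'\cap C$ with label at most $K_3$ at time two. W.o.p.\ $v$ is adjacent to at least $d^{1/5}$ of them. Take such a neighbor $w\ne\ell_1(v)$ that shares no short cycle with $v$. In $G$, either $w$ is still lonely in round two and $\ell_2(w)\le K_3$, or $\ell_2(w)=v$. If $v\in W_3$, the second case occurs at most once.

W.h.p.\ $[K_3]$ spans no edge. For $j\le K_3$, repeat the second half of (a), keeping only those $w\in A$ for which $N(w)$ is rainbow at time two in $G-j$. This removes $o(n)$ nodes from $A$, by Lemmas~\ref{lem:local}(e) and~\ref{lem:conc}. Suppose that such a $w$ has a unique neighbor $u$ in $N_2[j]$, with $u\in N(j)\setminus(X\cup Q)$. Then $u$ keeps $j$ in round two, and $w$ keeps $j$ in round three. So each cluster has $\Omega(K_3d^2)$ nodes with label at most $K_3$ at time three, also in $G-y$. W.o.p.\ $y$ is adjacent to $d^{1/5}$ of them. If $y\notin\Lambda$, only $\Ot(1)$ of these have a different label in $G$. \qed
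\end{proof}

Call $y$ \emph{quiet} if it is plain, its parent keeps its label in round three, $D_t(y)=\{y\}$ for $t\le3$, and $N(y)$ is rainbow at time three.

\begin{lemma}\label{lem:quiet}
The expected number of nodes that are not quiet is $\Ot(n/L)$.
\end{lemma}
\begin{proof}
Let $y$ be plain. In round two it can support only itself and $h=\ell_1(y)$. If $h\in D_2(y)$, then $s_1(h)=\Ot(1)$, as in Lemma~\ref{lem:delete}. This concerns $\Ot(|X|)$ nodes $y$. If the parent of $y$ changes its label in round three in $G$ or $G-y$, then it shares its label with $\Ot(1)$ neighbors, by Lemma~\ref{lem:local}(d). This concerns $\Ot(|H|)$ nodes $y$.

If $y$ supports a lonely node in round three, then $\ell_2(y)\le K_3$, which holds for $O(K_3d^2)$ nodes. Any other node $z$ that it supports, besides itself and its parent, lies in $R\cup U$ by Lemma~\ref{lem:local}(e). Each $z$ has $\Ot(1)$ such supporters, since they start distinct paths of length at most three from $z$ to $\ell_3(z)$. Finally, $N(y)$ contains two nodes with equal labels at time three in $G-y$ with probability at most $p^2\sum_js_3'(j)^2=\Ot(1/L)$. \qed
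\end{proof}

\subsection{Counting lonely nodes}

We compare graphs that differ in a few edges. Adding an edge inside a cluster multiplies the probability of a graph by $p/(1-p)$. The next two facts follow by induction on the round.

\emph{Removing edges.} Suppose that no removed edge joins a node to one of its supporters in rounds $1,\dots,t$. Then no label changes up to time $t$, and a node that is lonely in a round $s\le t+1$ stays so.

\emph{Adding edges.} Suppose that for every node $b$ and time $s<t$, the new neighbors of $b$ have distinct labels that do not occur on $N[b]$, and that these labels exceed $\ell_{s+1}(b)$ if $b\in W_{s+1}$. Then the labels up to time $t$ and the sets $W_1,\dots,W_t$ do not change. We call these data the \emph{$t$-history}.

Two nodes \emph{$t$-clash} if, at some time $s\le t$, the label of one occurs on the closed neighborhood of the other. By Lemma~\ref{lem:delete}, a node $3$-clashes with $\Ot(d^3)$ nodes and $4$-clashes with $\Ot(n/L)$ nodes.

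\begin{lemma}\label{lem:rho}
Let $\rho=\Ex|W_4\cap C|/n$. Then $\rho=c_0L^{-3}(1+O(1/\log n))$, where $c_0=17/286720$.
\end{lemma}
\begin{proof}
A \emph{pattern} consists of a node $y$ and pairs $u<u'$, $a<a'$, $b<b'$. At time two the pairs must have common labels $i$, $i_1$, $i_2$ respectively, with $i_1,i_2<i<\ell_2(y)$ and $i_1\ne i_2$. Its six \emph{links} are $yu$, $yu'$, $ua$, $ua'$, $u'b$, $u'b'$. A label outside $T$ has $O(d)$ holders at time two, and a node outside $W_2\cup U\cup Q$ has a label outside $T$. So by Lemma~\ref{lem:ranks}(a) the expected number of patterns inside $C$ is, with relative error $\ll1$,
\[
n^4d^6\int_0^\infty\frac{1+e^{-x}}2\cdot\frac{e^{-2x}}8\cdot\Bigl(\frac{1-e^{-2x}}{16}\Bigr)^2dx=c_0n^4d^6 .
\]
Multiplying by $p^6$ gives $c_0nL^{-3}$.

\emph{Lower bound.} In expectation, all but a fraction $\Ot(1/L)$ of these patterns have the following properties. The node $y$ is quiet and the others are plain. Their labels at time one are distinct. The ends of each link do not $3$-clash, and $y$ does not $3$-clash with $a$ or $b$. Add the six links. The $2$-history is unchanged. In round three $y$, $u$, $u'$ adopt $i$, $i_1$, $i_2$, and all other nodes act as before. So $y\in W_4$. The pattern can be read off from $y$ and the new graph, which proves the lower bound.

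\emph{Upper bound.} By Lemma~\ref{lem:local}(b), edges between nodes outside $\Lambda$ can be removed without changing labels up to time two. Call a node \emph{bad} if it is in $\Lambda$, or its parent changes label in round three, or it changes label in round three with a supporter in $\Lambda$ or with at least three supporters. The first three kinds number $\Ot(n/d)$ by Lemma~\ref{lem:local}(c,d). Removing three edges shows that the rest have expected number $O(p^3n)\,\Ex\sum_is_2(i)^3=O(n/d)$. By Lemma~\ref{lem:local}(c), in expectation $\Ot(n/d)$ nodes change label in round three with a bad supporter.

Take any other $y\in W_4\cap C$. Its parent keeps its label, so $y$ changed label in round three. It has exactly two supporters, so the new label won a tie. Both supporters changed label in the same way, to different labels. This gives a pattern outside $\Lambda$ with all six links present. Removing the links gives the upper bound. Patterns with a link between clusters carry an extra factor $p'/p\ll1$. \qed
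\end{proof}

\begin{lemma}\label{lem:w3}
Let $v_0=5(n/d)\log L$. Both $W_3\cap C$ and $(W_3\cap C)\setminus(U\cup[v_0])$ have expected size $\frac nd(\frac32\log d+O(\log L))$.
\end{lemma}
\begin{proof}
Let $v_\pm=\frac nd(\log d\pm\log L)$. We have $\Ex s_1(a)=O(de^{-pa})$. W.o.p.\ every $a\le v_-$ has $s_1(a)\ge L/2$, and hence $\ell_2(a)=a$.

\emph{Lower bound.} A node $a\in(v_0,v_-]$ has a smaller neighbor and lies outside $R\cup U$ with probability $1-\Ot(1/L)$. Then $a\in W_3$ by Lemma~\ref{lem:local}(e).

Next fix $v\notin X$, $a\in(v_0,v_+]$ and $i\in T$, all in $C$, and condition on the edges $va$ and $ai$. The node $a$ is the smallest neighbor of $v$ with probability $O(L^{-5})$, and $v\in R\cup U$ still has probability $\Ot(1/L)$. As in Lemma~\ref{lem:ranks}(a), the event that $v\in W_2$ and $\ell_2(v)=i$ has probability $\frac12e^{-\xi_i}\pm\Ot(1/L)$. If it holds, $a\le v_-$ and $v\notin R\cup U$, then $v\in W_3$. Indeed, $a$ has left $i$, and another neighbor with label $i$ would put $v$ in $R$. For fixed $v$ these events are disjoint. Summing over $v$ and $i$ gives $\frac12\pm\Ot(1/L)$ for each $a$. The two families together give the lower bound.

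\emph{Upper bound.} Counting short cycles gives $\Ex|Q|=\Ot(n/(dL))$ and $\Ex|H\cap Q|=\Ot(n/(d^2L))$. So $F\cup Q\cup N(H\cap Q)$ has expected size $O(n/d)$. In expectation at most $v_++O(n/d)$ nodes $v\in C$ have $s_1(v)>0$.

Take any other $v\in W_3\cap C$. As in Lemma~\ref{lem:local}(b), $v$ was lonely in round two and adopted some $i\in T$ along a path $v,a,i$, where $s_1(a)>0$ or $i\in T_0$. Paths that leave $C$ or have $v\in X$ contribute negligibly. Paths with $a\le v_+$ contribute $v_+/2+O(v_0)$, by the computation above. Paths with $a>v_+$ and $s_1(a)>0$ contribute $O(\log n)\sum_{a>v_+}de^{-pa}=O(n/d)$. Paths with $i\in T_0$ contribute $O(d^2)\sum_{i\in T}pi\,(e^{-\xi_i}+\Ot(1/L))=O(n/d)$. \qed
\end{proof}

\begin{lemma}\label{lem:sigma}
Let $\sigma=p\,\Ex Z$. Then $\sigma=\frac34\rho d^3\log d\cdot(1+O(\log L/\log n))$. Consequently $p\sigma=\lambda_0(1+O(\log L/\log n))$.
\end{lemma}
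\begin{proof}
Short channels contribute $O(nd^2\rho)$ to $\Ex Z$. Each walk $(w,v,y)\in W_2\times W_3\times W_4$ in $C$ extends to $d+O(d^{2/3})$ long channels. It is enough to show that the expected number of these walks is
\[
p^2\cdot\frac n2\cdot\frac{3n\log d}{2d}\cdot\rho n+O(nd\rho\log L).
\]
Recall that $|W_2\cap C|$ and $|W_4\cap C|$ are concentrated, and that $|W_3|=\Ot(n/d)$.

For the lower bound, take $v\in W_3\setminus(U\cup[v_0])$. Take $w\in W_2$ and $y\in W_4$ outside $\Lambda$, each with $\ell_1\le v_0$ and $\ell_2>K_3$, such that no two of the three nodes $3$-clash. In expectation these conditions exclude $O(nL^{-5})$ choices of $w$ or $y$. Adding $wv$ and $vy$ preserves the $3$-history, by Lemma~\ref{lem:ranks}(b), and leaves $y$ in $W_4$. Now apply Lemma~\ref{lem:w3}.

For the upper bound, consider edges $vz$ with $v\in W_3$ and $v\ne\ell_1(z)$. By~\eqref{eq:lam}, $\Ot(n/d)$ of them have $z\in\Lambda$, counting edges as in that bound. For each $v$, only $\Ot(1)$ nodes $z\notin\Lambda$ of this kind support $v$ or are supported by $v$ in rounds one to three. This follows from Lemmas~\ref{lem:graph}(b) and~\ref{lem:local}(b,c). All these edges lie in $\Ot(n)$ walks, and any other edge of this kind can be removed. Walks with $v=\ell_1(y)$ number at most $2d|W_4|$. For the remaining walks with $v=\ell_1(w)$, removing $vy$ bounds the expected number by $O(pn\cdot\rho n)$. In all other walks we remove both edges, which gives the main term. \qed
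\end{proof}

The values of $\rho$ and $\sigma$ depend on $C$, but only through the error terms.

\section{Analysis of \MLPA{} from the Fourth Round On}

\subsection{Lucky labels}

A first moment count shows that a.a.s.\ the following hold. The set $[K_3]$ spans no edge. Each $j\le K_3$ has at most one neighbor in $T$, called its \emph{partner}, and the partner has no other neighbor in $T$. Only $\Ot(1)$ labels $j\le J$ have a partner, and it lies in the same cluster. We call these labels \emph{lucky}.

Let $s^*(i)$ be the value of $s_2(i)$ in the execution on $G-[J]$. For $j\in[J]\cap C$, put $\beta_j=d\rho\,s^*(i)$ if $j$ has partner $i$, and $\beta_j=0$ otherwise.

\begin{lemma}\label{lem:four}
A.a.s.\ the following hold.
\begin{enumerate}
\item[(a)] $|S_4(j)\cap\Lambda|=\Ot(d^2)$ for all $j$, and $s_4(j)=\Ot(d^2)$ for $j>K_3$.
\item[(b)] $s_4(j)\le\sigma(1+O(1/\log n))$ for $j\in[K_3]\cap C$.
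\item[(c)] For $j\in[J]\cap C$, both $s_4(j)$ and $|S_4(j)\cap C|$ equal $\sigma+\beta_j+O(\sigma L^{-1/4})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part of (a) follows from $S_4(j)\subseteq N[S_3(j)]$, \eqref{eq:balls} and~\eqref{eq:lam}. A node of $S_4(j)\setminus W_4$ lies in $S_3(j)$ or has two neighbors there, so there are $\Ot(d^2)$ such nodes. Lemma~\ref{lem:ranks}(b) now gives the second part.

Fix $j\in[K_3]\cap C$ and let $G'=G-j$. Call an edge $(a,z)$ of $G'$ \emph{open at time $t$} if $N[z]\setminus\{a\}$ is rainbow at time $t$ in $G'$. If $z\notin W_{t+1}'$, at most two edges into $z$ are open. Let $\omega(v)$ be the number of edges $(v,y)$ open at time three. Then $\omega(v)\ge|N(v)\cap W_4'|$, and the differences sum to $O(n)$.

Let $f(u)$ count the walks $(u,w,v,y)$ in $G'$ whose three edges are open at times one, two and three respectively, where again the middle step may be omitted. By Lemmas~\ref{lem:sparse} and~\ref{lem:local}(c), a node $w\notin H$ has $\Ot(1)$ edges $(w,v)$ open at time two. Hence $f(u)=\Ot(d^2)$ for $u\notin T$.

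\emph{Step 1: an upper bound by walks.} Call $v$ \emph{tangled} if it lies in $N(j)$ or has two neighbors in $N_2[j]$. All but $\Ot(d)$ tangled nodes are midpoints of paths of length four in $G'$ between two neighbors of $j$. Given $G'$, the total $\omega$-weight of the midpoints of these paths is a quadratic polynomial in the edges at $j$. Its mean is $O(p^2d^4)\sum_v\omega(v)=O(d^3\rho/L)$, and its derivatives have expectation $O(d^2)$. By the Kim--Vu inequality, the tangled nodes have total weight $O(\sigma/L)$.

Now consider $v\in S_3(j)$ that is not tangled. Suppose it is at distance two from $j$ and $\ell_2(v)\ne j$. Then $v\in W_3$. Since $j$ has $\Ot(1)$ neighbors in $F$, there are $\Ot(d)$ such nodes by~\eqref{eq:lam}. By $(\ast)$, all but $\Ot(d)$ of the other nodes $v$ are reached from $N(j)$ along edges open at times one and two, with the second step possibly omitted. Only $\Ot(d^2)$ nodes $y$ lie in $D_3(j)$ or have two neighbors there, and by Lemma~\ref{lem:graph}(f) they have $\Ot(d^2)$ edges to $D_3(j)$. Applying $(\ast)$ to the other nodes $y$ gives
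\begin{equation}\label{eq:upper}
s_4(j)\le\sum_{u\in N(j)}f(u)+O(\sigma/L).
\end{equation}

\emph{Step 2: almost all of these walks are channels.} The walks counted by $\sum_{u\in C}f(u)$ that are not channels of $G'$ fall into four classes.
\begin{itemize}
\item Those with $w\notin W_2'$. There are $\Ot(n)$ choices of $(w,v)$, two of $u$ and $2d$ of $y$.
\item Those with $w\in W_2'$, $v\ne w$ and $v\notin W_3'$. Then $v\in\Lambda$, since otherwise $w$ would be the parent of $v$. There are two choices of $w$, giving $\Ot(nd)$ walks.
\item The remaining ones with $y\notin W_4'$. There are $O(nd)$ with $v=w$. Otherwise $v\in W_3'$, and $\ell_3'(v)$ occurs twice on $N[y]$. Each label accounts for $\Ot(d^2)$ such pairs $(v,y)$, by Lemma~\ref{lem:graph}(d). By Lemma~\ref{lem:ranks}(b), $\ell_3'(v)\le K_3$ unless $v$ is one of the $\Ot(d^2)$ nodes of $\Lambda\cap N[D_2(j)]$. This gives $\Ot(K_3d^4)$ walks.
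\item The remaining ones, which use an edge between clusters. There are $\Ot(nd^2n^{-\epsilon})$ of them.
\end{itemize}
All four classes have size $\ll\Ex Z$, and so does $\sum_{u\in T}f(u)=\Ot(nd)$. A Chernoff bound over $N(j)$ and Lemma~\ref{lem:conc} give
\begin{equation}\label{eq:main}
\sum_{u\in N(j)\setminus T}f(u)=\sigma+O(\sigma/L).
\end{equation}

\emph{Step 3: the partner.} Let $i$ be the partner of $j$. All but $\Ot(1)$ of its neighbors $w$ lie outside $F'$ and have label $i$ at times one and two in $G'$. If $(w,v)$ is open at time two and $v\notin\Lambda'$, then $w$ is the parent of $v$. Hence
\begin{equation}\label{eq:partner}
f(i)\le\sum_{v\in S_2'(i)}\omega(v)+\Ot(d^2).
\end{equation}
By Lemma~\ref{lem:graph}(f), $\sum_v\max\{0,\omega(v)-p|W_4'|\}=O(n\sqrt d)$. So the sum in~\eqref{eq:partner} is $O(d^3\rho)=O(\sigma/\log n)$ for all but $d^{3/2+o(1)}$ nodes $i$. These exceptions are determined by $G'$. The probability that some $j\le K_3$ is adjacent to one of its exceptions is at most $K_3\,p\,d^{3/2+o(1)}=o(1)$. This proves (b).

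\emph{Step 4: the lower bound.} By (b), $O(J\sigma)$ nodes have a label at most $J$ at time four. Also $O(Jd^2)$ nodes have such a label at time two. A.a.s.\ $|R|=\Ot(n/L)$, and then $e(R\cup\Lambda,W_4)=\Ot(nd\rho/L)$. Channels with $w$ or $y$ in $F$ number $\Ot(nd)$. By the counts in the proof of Lemma~\ref{lem:conc}, only $\Ot(\Ex Z/L)$ channels are spoiled, in $G$ and hence in $G'$.

Let $j\le J$. By a Chernoff bound, $\sigma\pm\Ot(\sigma/L)$ unspoiled channels of $G'$ start in $N(j)\setminus T$. Call $v\in C$ \emph{free} if in $G'$ it is plain and at distance more than three from $[J]$. For free $v$, let $\omega_0(v)$ count the neighbors $y\in W_4'\cap C$ with $\ell_4'(y)>J$. For other $v$, let $\omega_0(v)=0$. If $j$ has partner $i$, consider also the $\sum_{v\in S_2'(i)}\omega_0(v)$ walks $(i,w,v,y)$ counted by this sum, where $w$ is the parent of $v$.

From these two families, discard a walk in each of the following cases:
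\begin{itemize}
\item $w$ lies in $N(j)$ or has two neighbors there;
\item $v$ is tangled;
\item $y$ lies in $D_3(j)$ or has two neighbors there;
\item it is a short channel with $u\in X\cup Q$.
\end{itemize}
A node $v\notin N(j)$ is reached from $N(j)$ in $\Ot(1)$ ways. If $v\in N(j)$, then $v$ lies on a short cycle through $j$ or $v=u\in\Lambda'$, so there are $\Ot(1)$ such nodes. By Step~1, we discard $\Ot(\sigma/L)$ walks.

Along each remaining walk, $(\ast)$ carries the label $j$ to $y$. In a short channel, $w$ keeps $j$ in round three as in Lemma~\ref{lem:ranks}(b). In a walk from $i$, the rule applies because the only repetition seen by $w$ at time one involves $i$, and the only one seen by $v$ at time two involves $w$. Distinct remaining walks end at distinct nodes. So $|S_4(j)\cap C|\ge\sigma+\sum_{v\in S_2'(i)}\omega_0(v)-\Ot(\sigma/L)$, where the sum is absent if $j$ has no partner.

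Finally, all but $\Ot(n/L)$ nodes of $C$ are free. Lemmas~\ref{lem:graph}(f) and~\ref{lem:conc} give
\[
\sum_{v\in C}\bigl(|\omega(v)-d\rho|+|\omega_0(v)-d\rho|\bigr)=\Ot(nd\rho/L).
\]
Also $\sum_i|s_2'(i)-s^*(i)|=O(Jd^2)$. So for all but a fraction $\Ot(L^{-3/4})$ of the nodes $i\in T\cap C$, the sums of $\omega$ and of $\omega_0$ over $S_2'(i)$ both equal $d\rho s^*(i)+O(\sigma L^{-1/4})$. Since $JK_2p=\Ot(1)$, a.a.s.\ no $j\le J$ is adjacent to one of its exceptions. With \eqref{eq:upper}--\eqref{eq:partner}, this proves (c). \qed
\end{proof}

\subsection{Selecting a winner}

For the next two rounds we need a lower tail bound from switching.

\begin{lemma}\label{lem:switch}
Let $\mathcal A$ be an event, given which some degree exceeds $2d$ with probability at most $e^{-\sqrt d}$. Let $Y\in\{0,\dots,kn\}$ be a random variable. Suppose that every graph in $\mathcal A$ with degrees at most $2d$ has at least $N$ sets of $r$ non-edges inside a cluster whose addition stays in $\mathcal A$ and raises $Y$ by one. Suppose also that each graph with $Y=x$ arises in at most $\kappa x$ such ways. If $\mu=Np^r/\kappa\ge\log^4n$, then given $\mathcal A$ we have $Y\ge(1-1/\log n)\mu$ with probability $1-n^{-\omega(1)}$.
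\end{lemma}
\begin{proof}
Double counting gives $\Pr[Y=x\mid\mathcal A]\le\frac{x+1}{\mu}\Pr[Y=x+1\mid\mathcal A]+e^{-\sqrt d}$. For $x<(1-1/\log n)\mu$, iterate this $\lfloor\mu/(2\log n)\rfloor$ times. Each factor is at most $1-1/(2\log n)$. \qed
\end{proof}

In our applications $\mathcal A$ fixes a history, and sometimes one further set of nodes. The cells of such a partition that violate the degree hypothesis have total probability $e^{-\Omega(d)}$. Our counts of switchings use only the degree bound and quantities fixed by $\mathcal A$, such as class sizes. Define
\begin{gather*}
E_0=X\cup\{v:\ell_1(v)\in T\}\cup W_3\cup\{v\in W_4:\ell_4(v)>K_3\},\\
E_1=E_0\cup\{v:\ell_3(v)\le J\},\qquad E_2=E_0\cup\{v:\ell_3(v)\le K_3\}.
\end{gather*}
These sets are determined by the $4$-history. W.h.p.\ $E_0\subseteq\Lambda$, so $|E_1|=\Ot(n/d)$ and $|E_2|=\Ot(d^{13/4})$. By~\eqref{eq:lam} and Lemma~\ref{lem:four}(a), $|E_1\cap N[S_4(j)]|=\Ot(d^3)$ for all $j$.

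We will add stars whose nodes all lie outside $E_0$. For $t\in\{4,5\}$, such a star preserves the $t$-history under the following conditions.
\begin{enumerate}
\item[(S1)] No leaf $(t-1)$-clashes with the center, and the leaves have distinct labels at each time before $t$.
\item[(S2)] If one end $b$ of an edge is in $W_4$, then the other end has $\ell_3>\ell_4(b)$.
\item[(S3)] If $t=5$, no node of the star is in $W_5$.
\end{enumerate}
We draw $O(\log n)$ leaves from a set of size $\Omega(\sigma)$ when $t=4$, and of size $\Omega(d^3L/\log n)$ when $t=5$. By Lemma~\ref{lem:delete}, requiring distinct labels excludes a fraction $\Ot(1/L)$ of the choices.

From now on $d$ is admissible, and $m=\Theta(\log n/\log\log n)$ is as in Definition~\ref{def:adm}. For a cluster $C$ put
\[
P=\frac{(p\sigma)^m}{m!},\quad M=\frac1{dP},\quad \alpha_j=m\log\Bigl(1+\frac{\beta_j}{\sigma}\Bigr),\quad \theta=\log^{-1/2}n,\quad\delta=\log^{-1/4}n.
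\]
By Lemma~\ref{lem:sigma}, $(p\sigma)^m=\Theta(\lambda_0^m)$. So $M=\Omega((\log\log n)^2)$ and $M=O(\log^{1/10}n)$, and the values of $P$ for different clusters are within a constant factor. Note that $nP=d^3L/M$. If $j$ has partner $i$, then $\alpha_j=\Theta(s^*(i)/(d^2\log\log n))=o(1)$.

\begin{lemma}\label{lem:five}
A.a.s.\ $W_5\subseteq E_1$, and $s_5(j)=\Ot(d^3)$ for $j>J$. For $j\in[J]\cap C$,
\[
s_5(j)=nP\bigl(e^{\alpha_j-jP}+O(\theta)\bigr),\qquad |S_5(j)\setminus C|=\Ot(d^3).
\]
Each cluster $C$ has a lucky label $j^*$ with $s_5(j^*)\ge(1+\delta)\max\{nP,s_5(j)\}$ for all other $j\in C$.
\end{lemma}
\begin{proof}
Fix $v\in C\setminus E_1$. Let $Y$ count the labels $j\in[J]\cap C$ carried by exactly $m$ neighbors of $v$ at time four. Add a star from $v$ to $m$ nodes of $(S_4(j)\cap C)\setminus E_2$, for a label $j$ that no neighbor of $v$ carries. Condition (S2) holds. Clashes and $E_2$ exclude $\Ot(d^{13/4})\ll J\sigma$ leaves in total. So Lemma~\ref{lem:switch} applies with $\kappa=1$ and $\mu\ge JP/3\ge\log^4n$. Hence every node outside $E_1$ sees some label in $[J]$ at least $m$ times.

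It follows that $W_5\subseteq E_1$. A node outside $E_1\cup S_4(j)$ needs $m$ neighbors in $S_4(j)$ to adopt $j$, and $m+1$ if $j>J$. Lemmas~\ref{lem:graph}(d) and~\ref{lem:four} now give the two bounds $\Ot(d^3)$.

Let $j\in[J]\cap C$, $S=S_4(j)$ and $P_j=(p|S|)^m/m!=Pe^{\alpha_j}(1+O(\theta))$. Let $B_j$ be the set of $v\in C\setminus S$ that at time four see each label smaller than $j$ fewer than $m$ times, and each label larger than $j$ at most $m$ times. Up to $\Ot(d^3)$ nodes, $S_5(j)$ consists of the nodes of $B_j$ with exactly $m$ neighbors in $S$.

Let $B$ be either $B_j$ or $C\setminus(S\cup B_j)$. Add stars with center in $B\setminus(E_1\cup W_4\cup N[S])$ and $m$ leaves in $(S\cap C)\setminus E_0$. This excludes $\Ot(n/L)$ centers. Condition (S2) holds, (S1) fails for a fraction $\Ot(1/L)$ of the stars, and the others preserve $B_j$. By Lemma~\ref{lem:switch}, at least $P_j(|B|-O(\theta n))$ nodes of $B$ have exactly $m$ neighbors in $S$. By Lemma~\ref{lem:graph}(d), the two counts sum to at most $nP_j(1+O(\theta))$. Therefore
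\begin{equation}\label{eq:five}
|S_5(j)\cap C|=P_j\,(|B_j|+O(\theta n)).
\end{equation}

Only $O(\theta n)$ nodes see some label more than $m$ times at time four. Indeed, the labels $i\le K_3$ have at most $|W_4|+\Ot(K_3d^2)$ holders in total, and each accounts for $\Ot(s_4(i))$ such nodes by Lemma~\ref{lem:graph}(d). Each label $i>K_3$ accounts for $O(s_4(i)/m)$ such nodes, by the last statement of Lemma~\ref{lem:graph}(f).

Let $x_j$ be the fraction of $C$ with label at least $j$ at time five. We have shown that $|B_j|=n(x_j+O(\theta))$. Labels from other clusters reduce $x_j$ by $\Ot(1/L)$ in total. By~\eqref{eq:five}, passing a label $j\in C$ replaces $x_j$ by $x_j(1-P_j)+O(\theta P)$. Only $\Ot(1)$ labels have $\alpha_j\ne0$. Hence $x_j=e^{-jP}+O(\theta)$, which gives the formula for $s_5(j)$.

It remains to separate the \emph{scores} $\alpha_j-jP$. Condition on $G-[J]$. This fixes the score that each possible edge $ji$ would produce, and these edges are still independent. By Lemma~\ref{lem:ranks}(a), $\Omega(n/d^2)$ nodes $i\in T\cap C$ have $s^*(i)\ge d^2/6$. For a small constant $c>0$, the expected number of edges from them to nodes $j\le c\,dM/\log\log n$ of $C$ is $\Omega(M/\log\log n)\to\infty$. So a.a.s.\ the best score is $\Omega(1/\log\log n)$.

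A score of this order needs $j\le dM$ and $s^*(i)=\Omega(d^2)$, and there are $O(n/d^2)$ such nodes $i$. The expected number of pairs of such edges with scores within $3\delta$ of each other is $O(M\cdot\delta M)=o(1)$. Labels without a partner have negative scores. Since $\theta=o(\delta)$, the label with the best score is the required $j^*$. \qed
\end{proof}

\begin{lemma}\label{lem:six}
Let $\Psi=\exp(\log^{0.6}n)$. A.a.s.\ $s_6(j)\le n^{1+o(1)}/d$ for all $j$. For every cluster $C$ and all $j\ne j^*$,
\[
|S_6(j^*)\cap C|\ge\Psi\cdot\max\{n/d,\ |S_6(j)\cap C|\}.
\]
\end{lemma}
\begin{proof}
Let $r$ be the largest integer with $M^{-r}/r!\ge\Psi/d$. Then $r=\Theta(\log n/\log\log n)$ and $M^{-r}/r!\le\Psi\log^2n/d$. Put $h=\lceil\log^{0.6}n\rceil$ and $r^*=r+2h+2$.

\emph{Every $v\in C\setminus E_1$ sees some label $r$ times at time five.} Each label $j\in C$ with $j\le\theta dM$ has at least $nP(1-O(\theta))$ holders in $C$. Exclude $E_2$, $W_4$ and the nodes that $4$-clash with $v$, which makes $\Ot(n/L)$ nodes. At least half of these labels lose at most a fraction $\theta$ of their holders and are carried by at most $q=\lceil1/\theta\rceil$ neighbors of $v$. Add a star from $v$ to $r$ remaining holders of such a label. Let $Y$ count the labels carried by between $r$ and $r+q$ neighbors of $v$. Lemma~\ref{lem:switch} applies with $\kappa=\binom{r+q}{q}$ and $\mu\ge\frac13\theta M(1-O(\theta))^r\Psi/\kappa\ge\sqrt\Psi$.

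Let $\lambda=p\,s_5(j^*)\le2/M$. For all $j\ne j^*$, both $p_C(S_5(j))$ and $1/M$ are at most $\lambda/(1+\delta)$. By Lemma~\ref{lem:graph}(d), for all $j$,
\begin{equation}\label{eq:sixup}
|S_6(j)\cap C|\le 2n\,p_C(S_5(j))^r/r!+\Ot(n/d).
\end{equation}
This proves the first claim of the lemma.

\emph{At least $n/3$ nodes of $C$ see no label $r^*$ times at time five.} Fix $y\in C$. A.a.s.\ $G'=G-y$ satisfies the preceding lemmas. We may use the same $P$, because deleting $y$ changes $\sigma$ negligibly by Lemma~\ref{lem:conc}. Given such a $G'$, the following hold with probability $1-o(1)$, all labels being those of $G'$.
\begin{enumerate}
\item $N(y)$ spans no edge.
\item There are no distinct $a,z\in N(y)$, with $a\in H'$ and $\ell_1'(a)>K_3$, such that $\ell_1'(a)$ occurs on $N[z]$ at time three or four. The expected number of such pairs is $p^2|H'|\cdot\Ot(d^3)=\Ot(1/L)$.
\item At most $h$ nodes of $N(y)$ see only labels above $n/d^2$ at time three or at time four. At both times every cluster has at least $n/L^{O(1)}$ nodes with smaller labels, by Lemmas~\ref{lem:ranks}(a) and~\ref{lem:four}(c). So by Lemma~\ref{lem:graph}(e) the expected number is $O(\log L)$.
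\item No label occurs $r+h$ times on $N(y)$ at time five. Indeed, the values $p_C(S_5'(j))$ sum to at most $2d$. They are at most $(1+O(\theta))/M$, except for $\Ot(1)$ values of at most $2/M$. So $\sum_jp_C(S_5'(j))^{r+h}/(r+h)!=o(1)$.
\end{enumerate}
Suppose also that $y$ is quiet and $\ell_2(y)>n/d^2$. Then $y$ keeps its label through round four. By 1--3, its vote in rounds four and five affects only its parent and at most $h$ other neighbors. By 4, $y$ sees no label $r^*$ times at time five in $G$. By Lemmas~\ref{lem:ranks}(a) and~\ref{lem:quiet}, a.a.s.\ more than $n/2$ nodes of $C$ are quiet with such a label. Markov's inequality proves the claim.

\emph{Growth of $j^*$.} Let $S=S_5(j^*)$. Let $B$ be the set of nodes of $C\setminus S$ that see every label other than $j^*$ fewer than $r^*$ times, so that $|B|\ge n/4$. Add stars with center in $B\setminus(E_2\cup W_4\cup N[S])$ and $r^*$ leaves in $(S\cap C)\setminus E_1$. Since $|N[S]|=O(n/M)$, this excludes $o(n)$ centers. It excludes $\Ot(d^3)$ leaves. Conditions (S2) and (S3) hold, (S1) fails for a fraction $\Ot(1/L)$ of the stars, and the others preserve $B$. Let $Y$ count the nodes of $B$ with exactly $r^*$ neighbors in $S$. Lemma~\ref{lem:switch} gives
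\[
|S_6(j^*)\cap C|\ge\frac n{10}\cdot\frac{\lambda^{r^*}}{r^*!}\ge\frac{n\lambda^r}{r!}\,e^{-O(h\log\log n)} .
\]
Now $(1+\delta)^r\ge\exp(\log^{0.7}n)$, which outweighs $\Psi e^{O(h\log\log n)}$. Comparing with~\eqref{eq:sixup} and with $M^{-r}/r!\ge1/d$ proves the lemma. \qed
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:main}
There is an absolute constant $\tau_0$ with the following property. Fix $k\ge1$, $\epsilon>0$ and $\tau\ge\tau_0$. Let $d=d(n)$ be admissible, with $n^{1/4}/\log^\tau n\le d\le2n^{1/4}/\log^\tau n$. Let $G$ be the clustered \er graph with $k$ clusters of $n$ nodes, $p=d/n$ and $p'\le n^{-\epsilon}p$. Then a.a.s.\ the communities of \MLPA{} after eleven rounds are exactly the clusters, and no label changes afterwards. The final label of each cluster has rank $n^{1/4+o(1)}$ among the initial labels.
\end{theorem}
\begin{proof}
Fix a cluster $C$. Let $S=S_6(j^*)\cap C$ and $\mu=p|S|\ge\Psi$. By Lemmas~\ref{lem:graph}(e) and~\ref{lem:six}, all but $n^{1+o(1)}/d$ nodes of $C$ have at least $\mu/2$ neighbors in $S$. For $j\ne j^*$ we have $p_C(S_6(j))\le\mu/\Psi+o(1)$, because $p's_6(j)\le n^{-\epsilon+o(1)}$. By Lemma~\ref{lem:graph}(f), only $O(s_6(j)\log n/\mu)$ nodes of $C$ have $\mu/3$ neighbors in $S_6(j)$. Summing over $j$, all but $O(n\log n/\Psi)$ nodes of $C$ have label $j^*$ at time seven.

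Suppose that at some time the nodes of $C$ without the label $j^*$ form a set $A$ of size $o(n)$. By Lemma~\ref{lem:graph}(a), a node of $C$ with fewer than $d/3$ neighbors in $A$ adopts $j^*$ in the next round. By Lemma~\ref{lem:graph}(f), only $O(|A|\log n/d)$ nodes of $C$ have more. After four such rounds, the number of exceptions is $O(n\log^5n/(\Psi d^4))=O(L\log^5n/\Psi)<1$. It then stays zero.

Each $j^*$ belongs to its own cluster, so different clusters end with different labels. Finally $j^*\le J$, and a.a.s.\ no label $j\le d/\log^2n$ has a partner. This gives the rank of $j^*$. \qed
\end{proof}

\begin{proposition}\label{prop:density}
The admissible degrees have measure $(1+o(1))\,d_0/(160\tau)$ in $[d_0,2d_0]$. Every degree in this interval is within a factor $1+O((\log\log n)^2/\log n)$ of an admissible one.
\end{proposition}
\begin{proof}
Let $M_m(d)=m!/(d\lambda_0^m)$. The relevant values of $m$ are all asymptotically equal, and of order $\log n/\log\log n$. As a function of $\log d$, $\log M_m$ has slope $-(16+o(1))m$. Also $M_{m+1}/M_m=(m+1)/\lambda_0=(\log n)^{16\tau+o(1)}$. So on the scale of $\log d$, the admissible degrees form intervals of length $(1+o(1))\log\log n/(160m)$, whose left endpoints are $(1+o(1))\,\tau\log\log n/m$ apart. \qed
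\end{proof}

For comparison, Theorem~2 of~\cite{KPS} requires $p=\Omega((\log n/n)^{1/4})$ and $p'=O(p^2)$ in this setting, and holds for all such $p$. Theorem~\ref{thm:main} has $p=n^{-3/4-o(1)}$ and allows $p'=n^{-\epsilon}p$, but holds only for admissible degrees. It is a purely asymptotic statement, and we have not tried to make $\tau_0$ small.

\section{Future Work}

We do not know what happens at degrees that are not admissible. When round five selects far fewer than $d$ labels, it typically selects no lucky one, and the winner must be decided by much smaller fluctuations. A second question is whether success is monotone in the density. Since our proof uses nodes that see no repeated label, it gives nothing for larger exponents.

The least exponent at which \MLPA{} can succeed now lies between the small constant of~\cite{KLPSS} and $1/4$. If the estimate $\sigma\approx d^3L^{-3}$ persists for polynomially large $L$, then $\sigma$ falls to $n/d^2$ at $d=n^{4/17}$. Below that size a class can no longer grow by winning two votes at a time. This suggests that the exponent is $4/17$ rather than $1/5$. We have no proof.

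\end{document}
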